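\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage{natbib}
\usepackage{hyperref}
\usepackage[capitalize]{cleveref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\OT}{\mathsf{OT}}
\newcommand{\W}{\mathsf W}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Exact Minimax Rate for Transport Costs]{The Exact Minimax Rate for Estimating Optimal Transport Costs via Hidden Stochastic Dominance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Optimal transport costs are widely used to compare distributions that are known only through samples. In dimension $d\geq 3$, the empirical $1$-Wasserstein distance has worst-case error of order $n^{-1/d}$, while the best published minimax lower bound is $(n\log n)^{-1/d}$. We close this gap: the minimax rate is exactly $n^{-1/d}$. More generally, for the cost $\|x-y\|^p$ with any $p>0$, the rate is exactly $n^{-\min(p,2)/d}$ whenever $d\geq3$ and $d>2\min(p,2)$. The proof builds order constraints into a Euclidean transport problem, and then hides a stochastic dominance relation from the samples by a recursion whose losses are summable. We also construct an estimator of the $1$-Wasserstein distance $\W_1$ with error $o(\W_1+n^{-1/d})$, uniformly over all pairs of distributions. The empirical distance is therefore optimal up to constants in the worst case, but it is not rate optimal among pairs at distance $O(n^{-1/d})$.
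\end{abstract}

\maketitle

\section{Introduction}

In generative modeling, model evaluation and two-sample comparison, one often has to measure how far apart two distributions are from samples alone. Optimal transport (OT) costs are a standard choice for this purpose \citep{arjovsky,chewi}. The accuracy with which they can be estimated is therefore one of the basic questions in the statistical theory of OT.

The usual estimator is the cost between the two empirical measures. For the $1$-Wasserstein distance $\W_1$ on $[0,1]^d$ with $d\geq3$, this plug-in estimator has worst-case error of order $n^{-1/d}$ \citep{dudley}. Estimating one number can be easier than estimating a distribution, however. For the total variation distance on a large alphabet, a debiased estimator does as well with $n$ samples as the plug-in estimator does with $n\log n$ \citep{valiant,jiao}. The published lower bounds for OT leave room for the same effect. \citet{liang} proved a lower bound of order $n^{-1/d}\log\log n/\log n$ for $\W_1$, and \citet{nwr} proved one of order $(n\log n)^{-1/d}$. For the quadratic cost and $d\geq5$, the plug-in error is of order $n^{-2/d}$ \citep{chizat}, and the lower bound of \citet{manole} is $(n\log n)^{-2/d}$. The recent rates of \citet{kato}, which account for the separation between the two distributions, also match only up to logarithmic factors.

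Our main result is that the plug-in estimator can be improved by at most a constant factor. For the cost $\|x-y\|^p$, the minimax risk is of exact order $n^{-\min(p,2)/d}$ whenever $d\geq3$ and $d>2\min(p,2)$. In particular, estimating $\W_1$ to additive accuracy $\varepsilon$ takes $\Theta(\varepsilon^{-d})$ samples, as many as learning the distributions themselves. Our second result is an estimator with error $o(\W_1+n^{-1/d})$. It shows that the exact rate cannot be proved with pairs whose distance is comparable to the accuracy sought, such as those of \citet{nwr}.

The lower bound accordingly uses distributions whose distance is much larger than the estimation error. In \cref{sec:order} we use known mass to impose order constraints on the dual potentials. The transport cost then stays at a known baseline if a certain stochastic dominance relation holds, and exceeds it if the relation fails. In \cref{sec:hiding} we construct two families of instances, one satisfying the relation and one violating it by a constant amount per unit of mass, which $n$ samples cannot tell apart. \cref{sec:rates} gives the two statistical results. All proofs are in \cref{sec:proofs}.

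\medskip
\noindent\textbf{Notation.}
We write $\|\cdot\|$ for the Euclidean norm, $e_t$ for a coordinate vector and $\mathbf 1$ for the all-ones vector. Vectors are ordered coordinatewise, and a function $u$ is increasing if $x\leq y$ implies $u(x)\leq u(y)$. For a signed measure $\sigma=\sigma^+-\sigma^-$, we set $\ip{u}{\sigma}=\int u\,d\sigma$ and let $\|\sigma\|_1$ be the mass of $\sigma^++\sigma^-$. The integers modulo $q$ are $\Z_q$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $d$ and $p$ and may change between occurrences.

\section{Transport costs and order constraints}\label{sec:order}

\subsection{The Minimax Risk and the Plug-in Estimator}

For $p>0$ and finite measures $\mu,\nu$ on $\R^d$ of equal mass, let
\[
\OT_p(\mu,\nu)=\inf_\pi\int\|x-y\|^p\,d\pi(x,y),
\]
where $\pi$ ranges over the couplings of $\mu$ and $\nu$. For $p\geq1$ the Wasserstein distance is $\W_p=\OT_p^{1/p}$. For $p\leq1$, $\OT_p$ is the integral probability metric generated by the $p$-H\"older functions. The minimax risk is
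\[
\mathcal R_n(d,p)=\inf_{\hat T}\ \sup_{\mu,\nu}\ \E\big|\hat T-\OT_p(\mu,\nu)\big|,
\]
where $\mu,\nu$ are probability measures on $[0,1]^d$ and $\hat T$ is computed from $n$ independent observations of each.

Put $\bar p=\min(p,2)$. If $d>2\bar p$, the empirical measures $\hat\mu_n,\hat\nu_n$ satisfy
\begin{equation}\label{eq:plugin}
\sup_{\mu,\nu}\ \E\big|\OT_p(\hat\mu_n,\hat\nu_n)-\OT_p(\mu,\nu)\big|\leq Cn^{-\bar p/d}.
\end{equation}
For $p\leq1$ this follows from the triangle inequality and \citet{fournier}. For $p>1$, see \citet{chizat}, \citet{manole} and \citet{hundrieser}.

\subsection{Encoding Stochastic Dominance in a Symmetric Cost}

We use the coupling characterization of stochastic dominance in the following finite form.

\begin{lemma}[\citealp{strassen}]\label{lem:strassen}
Let $\sigma$ be a signed measure on a finite preordered set. Then $\ip u\sigma\leq0$ for every increasing $u$ if and only if $\sigma^+$ and $\sigma^-$ have a coupling supported on $\{(x,y):x\leq y\}$.
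\end{lemma}

Equivalently, dominance is the vanishing of a transport cost that charges only violations of the order. This is the formulation of \citet{rioux}. The cost $\|x-y\|^p$ is symmetric, but known mass can make it act like such a one-sided cost.

\begin{definition}[Networks]\label{def:network}
A network consists of a finite set of vertices in $\R^d$ and a set of arcs $e=(x_e,y_e)$ between them, with capacities $\kappa_e>0$. With $m_e=(x_e+y_e)/2$, its two measures and its baseline are
\[
\mu_0=\sum_e\kappa_e\delta_{x_e},\qquad \nu_0=\sum_e\kappa_e\delta_{m_e},\qquad \mathsf b=\sum_e\kappa_e\|x_e-m_e\|^p.
\]
A charge is a signed measure $\sigma$ on the vertices with total mass zero and $\mu_0-\sigma\geq0$.
\end{definition}

\begin{definition}[Routable Measures and Admissible Potentials]
A signed measure is routable if it equals $\sum_e\phi_e(\delta_{x_e}-\delta_{y_e})$ for some $0\leq\phi_e\leq\kappa_e$. A function $u$ on the vertices is admissible if
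\begin{equation}\label{eq:admissible}
u(x_e)+\|x_e-m_e\|^p\leq u(z)+\|z-m_e\|^p\qquad\text{for every arc $e$ and vertex $z$.}
\end{equation}
\end{definition}

For $z=y_e$, condition \eqref{eq:admissible} is the order constraint $u(x_e)\leq u(y_e)$. For the other vertices it holds whenever they are far enough from $m_e$.

\begin{lemma}\label{lem:network}
Let $\sigma$ be a charge. If $\sigma$ is routable, then $\OT_p(\mu_0-\sigma,\nu_0)\leq\mathsf b$. For every admissible $u$, whether or not $\sigma$ is routable, $\OT_p(\mu_0-\sigma,\nu_0)\geq\mathsf b+\ip u\sigma$.
\end{lemma}

\section{Hiding Stochastic Dominance from Samples}\label{sec:hiding}

By \cref{lem:network}, a lower bound follows if routable charges cannot be distinguished from charges that are far from routable. The next theorem provides such charges at a constant price in volume and mass.

\begin{theorem}[Hidden dominance]\label{thm:hidden}
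Let $d\geq3$ and $0<p\leq2$. For all large $n$ there are a network in $[0,Cn^{1/d}]^d$ with total capacity $\mathsf m\in[n,Cn]$, and two finitely supported distributions $\Pi_0,\Pi_1$ on its charges, with the following properties.
\begin{enumerate}[leftmargin=*]
\item Every $\sigma$ in the support of $\Pi_0$ is routable.
\item Every $\sigma$ in the support of $\Pi_1$ has an admissible $u$ with $\ip u\sigma\geq n$.
\item Draw $\sigma\sim\Pi_t$, and then $n$ independent points from $(\mu_0-\sigma)/\mathsf m$. The laws of these points for $t=0$ and $t=1$ are at total variation distance $o(1)$.
\item The lengths of the arcs and the sup norms of the potentials in \textup{(2)} are at most $n^{o(1)}$.
\end{enumerate}
\end{theorem}

The network is assembled from nested gadgets. A gadget has a hidden type $t\in\Z_q$, and its terminals are indexed by a grid in $\Z^q$. Its charge rewards a potential that grows along the $t$-th coordinate of this grid. Conversely, the charge is dominated by a signed measure on the terminals that gives little reward to growth in any other direction.

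To hide the type, we encode it in the types of many smaller gadgets, all shifted by one uniformly random element of their alphabet. Each child then has a uniformly distributed type. Up to a factor depending on the number of children, this squares the statistical distance between types. The encodings of two different types agree on a fraction $1/q$ of the children, which is the loss incurred by the step. We let the alphabets grow so that these losses are summable. The recursion is a form of code concatenation \citep{forney}.

The order constraints of each gadget are enforced by wires, which consume both volume and mass. Their mass is kept summable by additional steps that increase the amplitude of the potential and so reduce the flow that later wires must carry. The wires can be laid out without crossings because $d\geq3$, as in the network embeddings of \citet{kolmogorov}. The proof is in \cref{sec:proofhidden}.

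\section{Minimax Rates for Transport Costs}\label{sec:rates}

\subsection{The Worst-Case Rate}

We can now match \eqref{eq:plugin}.

\begin{theorem}[Exact minimax rate]\label{thm:main}
Let $p>0$, $d\geq3$ and $d>2\bar p$. For every $n\geq1$,
\[
c\,n^{-\bar p/d}\leq\mathcal R_n(d,p)\leq C\,n^{-\bar p/d}.
\]
The lower bound holds even if $\nu$ is known to the estimator.
\end{theorem}

For $p\leq2$, the proof rescales the network of \cref{thm:hidden} to the unit cube. For $p>2$ we also translate one of the two measures, so that the cost is nearly quadratic, up to affine terms, on the relevant displacements. See \cref{sec:proofmain}.

\begin{remark}[On \cref{thm:main}]
\textup{1)} The theorem gives the rate $n^{-1/d}$ for $\W_1$ when $d\geq3$, and $n^{-2/d}$ for $\W_2^2$ when $d\geq5$.

\textup{2)} The translated construction applies to every $p\geq2$, and its pairs satisfy $\W_p\geq1/4$. Since $x\mapsto x^p$ is bi-Lipschitz on $[1/4,\sqrt d]$, the minimax rate for $\W_p$ itself over pairs with $\W_p\geq 1/4$ is exactly $n^{-2/d}$ for $p\geq2$ and $d\geq5$.

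\textup{3)} The constant $c$ produced by the proof is extremely small. The theorem does not exclude a useful constant-factor gain from debiasing.
\end{remark}

\subsection{A Faster Rate for Nearby Distributions}

When $\mu=\nu$ is uniform, the plug-in estimator of $\W_1$ has error of order $n^{-1/d}$. The next theorem improves on this simultaneously for all pairs at distance $O(n^{-1/d})$, with no regularity assumption.

\begin{theorem}[Estimation with a small relative error]\label{thm:local}
Let $d\geq3$. There are estimators $\hat W_n$ and numbers $\varepsilon_n\to0$, depending only on $d$, such that
\[
\E\big|\hat W_n-\W_1(\mu,\nu)\big|\leq\varepsilon_n\big(\W_1(\mu,\nu)+n^{-1/d}\big)
\]
for all probability measures $\mu,\nu$ on $[0,1]^d$. In particular, for every fixed $K$, the minimax risk over pairs with $\W_1(\mu,\nu)\leq Kn^{-1/d}$ is $o(n^{-1/d})$.
\end{theorem}

The proof uses quantitative differentiation in the spirit of \citet{dorronsoro}. At some scale, an optimal potential is nearly affine on most blocks, with a slope that is constant over much larger blocks. Given these slopes, the dual problem splits into local problems, and we remove their bias by the approximation method of \citet{lepski} and \citet{valiant}. Gluing the local solutions increases the Lipschitz constant slightly, which is the source of the relative error. \cref{thm:main} shows that the relative error term cannot be dropped. The details are in \cref{sec:prooflocal}.

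\section{Conclusion}

We determined the minimax rate for estimating $\OT_p$ up to constants whenever $d\geq3$ and $d>2\min(p,2)$, and found that the plug-in estimator attains it. We also showed that, for $\W_1$, the hardest pairs must be much farther apart than the estimation error. Three questions are left open. The first is the planar case, where our wires would have to cross. The second is the exact rate for the distance $\W_p$ with $p>1$ and no separation assumption, since taking the $p$-th root of our large baseline shrinks the gap. The third is the best possible sequence $\varepsilon_n$ in \cref{thm:local}.

\appendix
\crefalias{section}{appendix}
\crefalias{subsection}{appendix}

\section{Proofs of the results}\label{sec:proofs}

\subsection{Proof of \texorpdfstring{\cref{lem:network}}{Lemma 2}}

If $\sigma$ is routable, then $\mu_0-\sigma=\sum_e[(\kappa_e-\phi_e)\delta_{x_e}+\phi_e\delta_{y_e}]$. Sending the $e$-th summand to $m_e$ gives a coupling with $\nu_0$ of cost $\mathsf b$.

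For the second claim, let $f(y)=\min_z\{u(z)+\|z-y\|^p\}$, with $z$ ranging over the vertices. Since $f(y)-u(z)\leq\|z-y\|^p$, every coupling costs at least $\ip f{\nu_0}-\ip u{\mu_0-\sigma}$. By \eqref{eq:admissible}, $f(m_e)=u(x_e)+\|x_e-m_e\|^p$, so this quantity equals $\mathsf b+\ip u\sigma$. \qed

\subsection{Proof of \texorpdfstring{\cref{thm:hidden}}{Theorem 1}}\label{sec:proofhidden}

We first define the recursion and prove the dominance relation behind it. We then lay out the gadgets in $\R^d$, bound the information in the samples, and assemble the network.

\medskip\noindent\textbf{Parameters.}
Fix a large integer $k_0=k_0(d,p)$ and put $j_0=k_0^{10}$. Levels are indexed by $j\geq j_0$. Set
\[
q_j=\lfloor j^{1/10}\rfloor^2,\qquad R_j=j^2+2,\qquad K_j=2j^4,\qquad T_j=\{0,\dots,R_j\}^{\Z_{q_j}}.
\]
A level $j>j_0$ is \emph{hiding} if $j$ is a tenth power, and \emph{plain} otherwise.
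\begin{itemize}[leftmargin=*]
\item At a hiding level, let $\Gamma_j=\Z_{q_{j-1}}$, let $\mathcal I_j$ be the set of all maps $\Z_{q_j}\to\Z_{q_{j-1}}$, and let $\eta_j=1/q_{j-1}$.
\item At a plain level we have $q_j=q_{j-1}$. Let $\Gamma_j=\{0\}$, let $\mathcal I_j$ contain only the identity map, and let $\eta_j=0$.
\end{itemize}
In both cases put $\Omega_j=\Z_{q_j}\times\Gamma_j$, and define $c_i(t,a)=i(t)+a\in\Z_{q_{j-1}}$ for $i\in\mathcal I_j$ and $(t,a)\in\Omega_j$. Then
\begin{equation}\label{eq:agreement}
\#\{i\in\mathcal I_j:c_i(t,a)=c_i(t',a')\}=\eta_j|\mathcal I_j|\qquad\text{whenever }t\neq t'.
\end{equation}

Let $V_j=\{0,\dots,K_jR_j\}^{\Omega_j}$. For a vector $z$ indexed by $\Z_{q_j}$, let $\bar z$ be the vector indexed by $\Omega_j$ with $\bar z_{(t,a)}=z_t$. A \emph{slot} is a triple $(i,z,v)$ with
\[
i\in\mathcal I_j,\qquad z\in\{0,\dots,K_jj^2-1\}^{\Z_{q_j}},\qquad v\in\{1,\dots,j^4\}^{\Omega_j}.
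\]
There are $M_j=|\mathcal I_j|(K_jj^2)^{q_j}j^{4|\Omega_j|}$ slots. Define maps $\Phi_{i,z,v}:T_{j-1}\to V_j$ and $\Psi:T_j\to V_j$ by
\[
\Phi_{i,z,v}(y)=\bar z+v+(y_{c_i(\omega)})_{\omega\in\Omega_j},\qquad \Psi(y)=K_j\bar y .
\]

Let $D_{j,t}=\sum(\delta_{y+e_t}-\delta_y)$, where the sum is over the $E_j=R_j(R_j+1)^{q_j-1}$ edges of the grid $T_j$ in direction $t$, and let $D_j=\sum_tD_{j,t}$. Starting from $N_{j_0}=A_{j_0}=\alpha_{j_0}=1$ and $\beta_{j_0}=0$, define
\begin{align*}
N_j&=M_j^dN_{j-1},&
\alpha_j&=\alpha_{j-1}\Big(1+\frac{R_{j-1}+1}{j^4}\Big)^{|\Omega_j|}\frac{E_j}{j^{2q_j}},\\
A_j&=K_jA_{j-1},&
\beta_j&=(\beta_{j-1}+\eta_j)\Big(1+\frac{2q_j}{j^2}\Big)+\frac2{j^2}.
\end{align*}
Here $N_j$ will count the gadgets of level $j_0$ inside one of level $j$, and $A_j$ will be the amplitude of its potential. The dominating measures on $T_j$ are
\[
\tau_{j,t}=\gamma_j(D_{j,t}+\beta_jD_j),\qquad\gamma_j=\frac{\alpha_jN_j}{A_jE_j}.
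\]

We have $q_j\leq j^{1/5}$, $|\Omega_j|\leq j^{2/5}$, $R_{j-1}+1\leq j^2$ and $E_j\leq(j^2+3)^{q_j}$. Hence $\log(\alpha_j/\alpha_{j-1})\leq4j^{-8/5}$, and both $\log M_j$ and $\log|V_j|$ are $O(j^{2/5}\log j)$. Also $\sum_j\eta_j=\sum_{k\geq k_0}k^{-2}$ and $M_j\geq K_j^{q_j}$. Put $b_j=e^{\sqrt j}$. For $k_0$ large enough, at every level where the quantities are defined,
\begin{equation}\label{eq:params}
\alpha_j\leq2,\qquad\beta_j\leq\tfrac14,\qquad \max\{M_j,|V_j|,|T_j|,32j^2\}\leq b_j,\qquad M_j^p\geq K_j^2.
\end{equation}
It follows that
\begin{equation}\label{eq:taunorm}
\|\tau_{j,t}\|_1\leq2\gamma_jE_j(1+\beta_jq_j)\leq4q_jN_j/A_j.
\end{equation}
Finally, $A_j\geq2^{j-j_0}$ grows faster than every power of $b_j$.

\begin{lemma}\label{lem:dominance}
For $j>j_0$, $\omega=(t,a)\in\Omega_j$ and every increasing $u:V_j\to\R$,
\[
M_j^{d-1}\sum_{(i,z,v)}\ip{u\circ\Phi_{i,z,v}}{\tau_{j-1,c_i(\omega)}}\leq\ip{u\circ\Psi}{\tau_{j,t}} .
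\]
\end{lemma}

\begin{proof}
Write $q=q_j$, $m=j^2$, $H=j^4$, $K=K_j$, $R=R_{j-1}$ and $U=u\circ\Psi$. Note that $H+R\leq K$. Let $B_1=\{1,\dots,H+R\}^{\Omega_j}$ and $B_2=\{0,\dots,H+R\}^{\Omega_j}$. For $\omega'\in\Omega_j$ put
\[
S_{\omega'}=\sum_z\sum_{v\in B_1}\big[u(\bar z+v+e_{\omega'})-u(\bar z+v)\big],
\]
where $z$ has the same range as in a slot. Every summand is nonnegative.

Fix $i$ and an edge $(y,y+e_s)$ of $T_{j-1}$. Pass from $\Phi_{i,z,v}(y)$ to $\Phi_{i,z,v}(y+e_s)$ by raising the coordinates in $c_i^{-1}(s)$ one at a time, in a fixed order. Each step starts at $\bar z+v+g$ for some $g\in\{0,\dots,R\}^{\Omega_j}$ that does not depend on $(z,v)$, and $v+g\in B_1$. Summing over $z$, $v$ and the edges gives
\[
\sum_{z,v}\ip{u\circ\Phi_{i,z,v}}{D_{j-1,s}}\leq E_{j-1}\sum_{\omega':\,c_i(\omega')=s}S_{\omega'}.
\]
By \eqref{eq:agreement}, the left side of the lemma is therefore at most
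\begin{equation}\label{eq:step1}
M_j^{d-1}\gamma_{j-1}E_{j-1}|\mathcal I_j|\Big[\sum_{a'\in\Gamma_j}S_{(t,a')}+(\eta_j+\beta_{j-1})\sum_{\omega'\in\Omega_j}S_{\omega'}\Big].
\end{equation}

We claim that, for every $t\in\Z_q$,
\begin{equation}\label{eq:step2}
\sum_{a'\in\Gamma_j}S_{(t,a')}\leq|B_2|K^{q-1}\ip{U}{D_{j,t}+\tfrac2mD_j}.
\end{equation}
Raise the coordinates $(t,a')$ one at a time. Since $B_2+g\supseteq B_1$ for every $g\in\{0,1\}^{\Omega_j}$,
\[
\sum_{a'}S_{(t,a')}\leq\sum_{v\in B_2}\sum_z\big[u(\overline{z+e_t}+v)-u(\bar z+v)\big].
\]
The sum over $z_t$ telescopes to $u(\overline{z+Kme_t}+v)-u(\bar z+v)$, where now $z_t=0$. Let $y=\lfloor z/K\rfloor$ coordinatewise. Then $\bar z+v\geq\Psi(y)$ and $\overline{z+Kme_t}+v\leq\Psi(y+me_t+2\cdot\mathbf 1)$. Each $y$ in $Y=\{y\in\{0,\dots,m-1\}^{\Z_q}:y_t=0\}$ arises from $K^{q-1}$ values of $z$. Thus
\[
\sum_{a'}S_{(t,a')}\leq|B_2|K^{q-1}\sum_{y\in Y}\big[U(y+me_t+2\cdot\mathbf 1)-U(y)\big].
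\]

For $h\in\{0,\dots,m-1\}$, expand each difference along the increasing path in $T_j$
\[
y\ \to\ y+he_t\ \to\ y+he_t+2\cdot\mathbf 1\ \to\ y+me_t+2\cdot\mathbf 1,
\]
whose middle leg takes two steps in each direction in a fixed order. For fixed $h$, the first and last legs together use each edge of direction $t$ at most once as $y$ varies. They contribute at most $\ip U{D_{j,t}}$. As both $y$ and $h$ vary, the starting points $y+he_t$ are distinct, so the middle legs use each edge of $T_j$ at most twice. Averaging over $h$ proves \eqref{eq:step2}.

Summing \eqref{eq:step2} over $t$ gives $\sum_{\omega'}S_{\omega'}\leq|B_2|K^{q-1}(1+2q/m)\ip U{D_j}$. The bracket in \eqref{eq:step1} is therefore at most $|B_2|K^{q-1}\ip U{D_{j,t}+\beta_jD_j}$. The definitions give $\gamma_j=M_j^{d-1}\gamma_{j-1}E_{j-1}|\mathcal I_j||B_2|K^{q-1}$, which completes the proof.
\end{proof}

\medskip\noindent\textbf{Layout.}
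Let $\Lambda_{j_0}$ be a large power of two, to be fixed in \cref{lem:admissible}, and let $\Lambda_j=M_j\Lambda_{j-1}$. Thus $\Lambda_j=\Lambda_{j_0}N_j^{1/d}$. For $j>j_0$ put $h_j=4\lceil b_j^{d+1}\rceil$. Let the mesh $w_j$ be the largest power of two not exceeding $\Lambda_{j-1}/(j^2h_j)$, and let the gap be $g_j=h_jw_j\leq\Lambda_{j-1}/j^2$. For $k_0$ large, $M_j\geq(j+1)^2h_{j+1}/(j^2h_j)$, so $w_{j+1}$ is an integer multiple of $w_j$.

Set $L_{j_0}=\Lambda_{j_0}$, which is a multiple of $2w_{j_0+1}$. For $j>j_0$, let $L_j$ be the least multiple of $2w_{j+1}$ that is at least $M_j(L_{j-1}+g_j)+g_{j+1}$. Then $L_j/\Lambda_j\leq L_{j-1}/\Lambda_{j-1}+3/j^2$. Together with \eqref{eq:params} and $h_j\leq8b_j^{d+1}$, this gives
\begin{equation}\label{eq:sizes}
\Lambda_j\leq L_j\leq2\Lambda_j,\qquad w_j\geq2\Lambda_jb_j^{-(d+3)}.
\end{equation}

A \emph{gadget of level $j$} is a translate of a fixed network in $[0,L_j]^d$, which we now define. We call the last coordinate the height. The network has distinguished vertices, its \emph{terminals}, indexed by $T_j$. They are distinct points of $2w_{j+1}\Z^d$ in the relative interior of the top face of the cube.

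A gadget of level $j_0$ consists of any $|T_{j_0}|$ such points and has no arcs. A gadget of level $j>j_0$ contains $M_j^d$ gadgets of level $j-1$, its \emph{children}, in the cubes
\[
g_j\mathbf 1+(L_{j-1}+g_j)r+[0,L_{j-1}]^d,\qquad r\in\{0,\dots,M_j-1\}^d .
\]
We assign $M_j^{d-1}$ children to each slot. All terminals of children lie in $2w_j\Z^d$. A point of $w_j\Z^d$ is \emph{free} if it lies in $(0,L_j)^d$ and in none of the children's closed cubes. Two lattice points are \emph{adjacent} if they are at distance $w_j$.

\begin{lemma}\label{lem:wiring}
For $j>j_0$, one can choose the terminals and a set of free points, and give labels in $V_j$ to these points and to the terminals of the children, so that the following hold.
\begin{enumerate}[leftmargin=*]
\item Terminal $y$ has label $\Psi(y)$. Terminal $y$ of a child in slot $(i,z,v)$ has label $\Phi_{i,z,v}(y)$.
\item The points with any one label form a connected set of size at least two.
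\item Every two distinct labels occur on some pair of adjacent points.
\end{enumerate}
\end{lemma}

\begin{proof}
Give each label its own horizontal position in $2w_{j+1}\Z^{d-1}\cap(0,L_j)^{d-1}$, with first coordinate larger than $M_j(L_{j-1}+g_j)$. There are at least $h_{j+1}/2-1\geq|V_j|$ such positions. The free points with this horizontal position form the \emph{shaft} of the label, and they receive that label. Place terminal $y$ at height $L_j$ above the shaft of $\Psi(y)$.

A \emph{request} is either a terminal of a child or a pair of distinct labels. There are at most $M_j^d|T_{j-1}|+|V_j|^2\leq h_j-1$ requests. Directly above each layer of children, and below the lowest layer, there is an open slab of thickness $g_j$ that meets no child. It contains $h_j-1$ lattice heights. Give the requests distinct heights, using the slab directly above the child for a terminal and the lowest slab for a pair.

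At such a height, consider the free points that have at least one horizontal coordinate equal to an odd multiple of $w_j$. They form a connected set. Indeed, each is connected within the set to a point whose horizontal coordinates are all odd multiples. Two points of the latter kind at distance $2w_j$ are joined through their midpoint, which belongs to the set because $d-1\geq2$. Moreover, every other free point at that height is adjacent to the set.

Join each terminal of a child vertically to its assigned height, and then through this set to the shaft of its label. Give that label to the whole path. For each pair of labels, join the two shafts through this set at the assigned height, and give the interior of the path one of the two labels.

The shafts and vertical segments are pairwise disjoint and have horizontal positions in $2w_j\Z^{d-1}$. The interiors of the horizontal paths avoid these positions and lie at distinct heights. Hence no point receives two labels, and (1)--(3) hold.
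\end{proof}

The gadget consists of its children, the labeled points, and the following \emph{arcs of level $j$}. There is an arc $(x,y)$ for each ordered pair of adjacent labeled points with $\mathrm{label}(x)\leq\mathrm{label}(y)$. Each has capacity
\[
\kappa_j=4q_jN_j/A_{j-1}.
\]
The construction has three properties that we use below.
\begin{enumerate}[label=(G\arabic*),leftmargin=*]
\item If $\mathrm{label}(x)\leq\mathrm{label}(y)$, there is a directed path from $x$ to $y$ along arcs of level $j$. Every labeled point has an outgoing arc of level $j$.
\item Every vertex other than a terminal is at distance at least $w_j$ from the boundary of the cube.
\item For an arc $e$ of level $j$, the open ball with center $m_e$ and radius $w_j/2$ lies in the cube and meets no child's cube.
\end{enumerate}
Property (G1) follows from \cref{lem:wiring}, and (G2) is immediate. For (G3), note that terminals of the gadget and of its children lie in $2w_j\Z^d$, so no two are adjacent and every arc has a free endpoint. A free point is at distance at least $w_j$ from the children's cubes and from the outer boundary.

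\medskip\noindent\textbf{Hidden configurations.}
A gadget of level $j$ with \emph{type} $t\in\Z_{q_j}$ receives a random signed measure $\sigma$ of total mass zero. At level $j_0$, set $\sigma=\tau_{j_0,t}$, placed on the terminals. Note that $\|\tau_{j_0,t}\|_1\leq2$. At level $j>j_0$, draw $a$ uniformly from $\Gamma_j$, and give type $c_i(t,a)$ to every child in slot $(i,z,v)$. Generate the children's measures independently given these types, and let $\sigma$ be their sum.

\begin{lemma}\label{lem:gadget}
Let $\sigma$ be any outcome for a gadget of level $j$ and type $t$.
\begin{enumerate}[leftmargin=*]
\item With $\tau_{j,t}$ placed on the terminals, $\sigma-\tau_{j,t}$ is routable within the gadget.
\item There is a function $u$ from the vertices to $[0,A_jR_j]$ that does not decrease along any arc, equals $A_jy_t$ at terminal $y$, and satisfies $\ip u\sigma=N_j$. Its oscillation on each gadget of level $l\leq j$ is at most $A_lR_l$.
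\end{enumerate}
\end{lemma}

\begin{proof}
At level $j_0$, (1) is trivial, and (2) holds with $u(y)=y_t$ because $\gamma_{j_0}E_{j_0}=1$. Let $j>j_0$, and let $\omega=(t,a)$, where $a$ is the shift that was drawn.

For (1), let $\tau'$ be the sum over the children of the measures $\tau_{j-1,c_i(\omega)}$ on their terminals. By induction, $\sigma-\tau'$ is routable on the arcs of the children. Preorder the labeled points by their labels. An increasing function on this preorder is an increasing function of the label. By \cref{lem:dominance}, its integral against $\rho=\tau'-\tau_{j,t}$ is nonpositive. \cref{lem:strassen} now gives a coupling of $\rho^+$ and $\rho^-$ supported on pairs with ordered labels. By \eqref{eq:taunorm}, its mass is $\|\rho\|_1/2\leq\kappa_j$. Send the mass of each pair along a simple directed path, using (G1). No arc carries more than $\kappa_j$, so $\rho$ is routable on the arcs of level $j$.

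For (2), set $u(x)=A_{j-1}\,\mathrm{label}(x)_\omega$ at each labeled point. On a child in slot $(i,z,v)$, use the function given by induction plus the constant $A_{j-1}(\bar z+v)_\omega$. The two definitions agree on the child's terminals, by the definition of $\Phi_{i,z,v}$. At terminal $y$ we get $A_{j-1}K_jy_t=A_jy_t$. Monotonicity along arcs and the bounds on the values follow from the construction. Each child's measure has total mass zero, so the added constants have no effect and $\ip u\sigma=M_j^dN_{j-1}=N_j$.
\end{proof}

\begin{lemma}\label{lem:admissible}
The following holds if $\Lambda_{j_0}$ is large enough in terms of $d$ and $p$. Take any number of gadgets of a level $J>j_0$, with cubes at mutual distance at least $L_J$. A function $u$ that is given by \cref{lem:gadget} on each of them is admissible for their union.
\end{lemma}

\begin{proof}
Let $e$ be an arc of level $j$. Condition \eqref{eq:admissible} holds for its endpoints, so let $z$ be any other vertex. Let $l\geq j$ be the least level at which a gadget contains both $e$ and $z$, and set $l=J$ if there is none. Then $|u(z)-u(x_e)|\leq A_lR_l$. We claim that
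\begin{equation}\label{eq:margin}
\|z-m_e\|\geq w_j/2+\zeta_l,\qquad\text{where }\zeta_l=\Lambda_lb_l^{-(d+4)}.
\end{equation}
There are four cases, and we bound $\|z-m_e\|-w_j/2$ from below in each.
\begin{itemize}[leftmargin=*]
\item If $z$ lies in a different gadget of level $J$, (G3) gives the bound $L_J$.
\item Otherwise, if $l>j$, then $z$ is at distance at least $w_l$ from the cube of level $l-1$ that contains $e$. So (G3) gives the bound $w_l$.
\item If $l=j$ and $z$ is a labeled point, then $z$ is on the same lattice as $e$ and $\|z-m_e\|\geq\sqrt5\,w_j/2$. This gives the bound $w_j/2$.
\item If $l=j$ and $z$ is a nonterminal vertex of a child, then $j-1>j_0$. Now (G2) and (G3) give the bound $w_{j-1}$.
\end{itemize}
By \eqref{eq:sizes} and $\Lambda_{l-1}\geq\Lambda_l/b_l$, each bound is at least $\zeta_l$. This proves \eqref{eq:margin}.

For $0\leq r\leq\Lambda_l$, the difference $(r+\zeta_l)^p-r^p$ is at least $\zeta_l^p$ if $p\geq1$, and at least $p\zeta_l(2\Lambda_l)^{p-1}$ if $p<1$. Using $p\leq2$ and \eqref{eq:params}, we obtain
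\[
\|z-m_e\|^p-\|x_e-m_e\|^p\geq\tfrac p2\Lambda_l^pb_l^{-2(d+4)}\geq\tfrac p2\Lambda_{j_0}^pA_l^2b_l^{-2(d+4)}.
\]
The sequence $R_lb_l^{2(d+4)}/A_l$ is bounded. So for large $\Lambda_{j_0}$ the right side is at least $A_lR_l$ for every $l$, which gives \eqref{eq:admissible}.
\end{proof}

\medskip\noindent\textbf{Information in the samples.}
Suppose we observe an independent Poisson count at each terminal $x$ of level $j_0$, with mean $\lambda'(\mu_0(x)-\sigma(x))$, where $0<\lambda'\leq\lambda$. The means are nonnegative, since (G1) gives $\mu_0(x)\geq\kappa_{j_0+1}\geq2$. For a gadget of type $t$, let $P_t$ be the law of the counts inside it, averaged over its random measure. Let $\Delta_j$ be the maximum of $\|P_t-P_{t'}\|_1$ over all gadgets of level $j$ and all pairs of types.

\begin{lemma}\label{lem:information}
There is $\lambda=\lambda(d,p)\in(0,1]$ such that $\Delta_{k^{10}}\leq\exp(-2^k)$ for all $k\geq k_0$.
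\end{lemma}

\begin{proof}
Two Poisson variables can be coupled so that they differ with probability at most the difference of their means. Hence $\Delta_{j_0}\leq8\lambda$. Replacing one child at a time gives $\Delta_j\leq M_j^d\Delta_{j-1}$ at every level.

At a hiding level we claim that
\begin{equation}\label{eq:square}
\Delta_j\leq2\big(M_j^d\Delta_{j-1}\big)^2 .
\end{equation}
We may assume that $x=M_j^d\Delta_{j-1}\leq1$. For each child write $P_s=\bar P+Q_s$, where $\bar P$ is the average of its laws over all types. Then $\sum_sQ_s=0$ and $\|Q_s\|_1\leq\Delta_{j-1}$. The parent's law under type $t$ is the average over $a$ of the product of the children's laws $\bar P+Q_{i(t)+a}$.

Expand this product. The term with no factor $Q$ does not depend on $t$. Each term with exactly one factor $Q$ averages to zero, because $i(t)+a$ is uniform. The remaining terms have total norm at most $(1+\Delta_{j-1})^{M_j^d}-1-x\leq e^x-1-x\leq x^2$. This proves \eqref{eq:square}.

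By \eqref{eq:params}, the product of $M_j^d$ over $k^{10}<j\leq(k+1)^{10}$ is at most $\exp(d(k+1)^{15})$. So $x_k=-\log\Delta_{k^{10}}$ satisfies $x_{k+1}\geq2x_k-2d(k+1)^{15}-1$. Therefore
\[
2^{-k}x_k\geq2^{-k_0}\log\frac1{8\lambda}-\sum_{r\geq1}2^{-r}(2dr^{15}+1).
\]
The right side is at least $1$ if $\lambda$ is small enough.
\end{proof}

\begin{proof}[Proof of \cref{thm:hidden}]
Let $k=\lceil\log_2(2\log n)\rceil$ and $J=k^{10}$. For large $n$ we have $J>j_0$ and $\Delta_J\leq n^{-2}$. By \eqref{eq:params} and \eqref{eq:sizes}, the numbers $N_J$, $L_J$ and $A_JR_J$ are at most $\exp(CJ^{3/2})=n^{o(1)}$.

Let $G=\lceil(2n/(\lambda N_J))^{1/d}\rceil$. The network consists of $G^d$ gadgets of level $J$, placed on a cubic grid with spacing $2L_J$. It contains $N=G^dN_J$ gadgets of level $j_0$, and $2n/\lambda\leq N\leq Cn$. It fits in a cube of side $2GL_J\leq4\Lambda_{j_0}N^{1/d}\leq Cn^{1/d}$.

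By \eqref{eq:sizes}, each of the $N/N_j$ gadgets of level $j$ has at most $2d(b_j^{d+3}+1)^d$ arcs of level $j$. Thus
\[
N\leq\mathsf m\leq N\sum_{j>j_0}\frac{8dq_j(b_j^{d+3}+1)^d}{A_{j-1}}\leq CN,
\]
where the first inequality holds because $\mu_0\geq2$ at each terminal of level $j_0$.

To define $\Pi_t$ for $t\in\{0,1\}$, give every gadget of level $J$ the type $t$ and generate their measures independently. From each measure subtract $\tau_{J,0}$, placed on the terminals of that gadget. The subtracted measure is the same for both values of $t$. Let $\sigma$ be the sum of the results. It is a charge: at terminals of level $j_0$ we have $\mu_0\geq2$, and at terminals of level $J$ we have $\mu_0\geq\kappa_J\geq\|\tau_{J,0}\|_1$.

Part (1) follows from \cref{lem:gadget}(1). For part (2), take the function $u$ of \cref{lem:gadget}(2) on each gadget. It is admissible by \cref{lem:admissible}. At terminal $y$ it equals $A_Jy_1$, so its integral against $D_{J,0}$ is zero and its integral against $D_J$ is $A_JE_J$. Hence
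\[
\ip u\sigma=G^d\big(N_J-\gamma_J\beta_JA_JE_J\big)=N(1-\alpha_J\beta_J)\geq N/2\geq n .
\]
Part (4) holds because arcs have length at most $L_J$ and $0\leq u\leq A_JR_J$.

For part (3), consider a Poisson process with intensity $2n(\mu_0-\sigma)/\mathsf m$, and note that $2n/\mathsf m\leq\lambda$. The counts outside the terminals of level $j_0$ are independent of the other counts, and their law does not depend on $t$. The laws of the process for $t=0$ and $t=1$ are therefore at distance at most $G^d\Delta_J\leq C/n$. The process has a $\mathrm{Poisson}(2n)$ number of points whatever $\sigma$ is, and this number is at least $n$ with probability $1-o(1)$. On that event, $n$ of its points chosen at random without replacement form an independent sample from $(\mu_0-\sigma)/\mathsf m$. This proves (3).
\end{proof}

\subsection{Proof of \texorpdfstring{\cref{thm:main}}{Theorem 2}}\label{sec:proofmain}

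The upper bound is \eqref{eq:plugin}. Since the minimax risk is nonincreasing in $n$, it suffices to prove the lower bound for large $n$.

We use the standard reduction to testing two priors. Suppose a functional is at most $a$ under one prior and at least $a+\varepsilon$ under another, and the two laws of the data are at total variation distance at most $1/2$. Threshold an estimator at $a+\varepsilon/2$. The resulting test errs with probability at least $1/4$ under one of the priors, so the estimator has maximal risk at least $\varepsilon/8$.

\medskip\noindent\emph{The case $p\leq2$.}
Take the network of \cref{thm:hidden}. Let $\mu$ and $\nu$ be the images of $(\mu_0-\sigma)/\mathsf m$ and $\nu_0/\mathsf m$ under $x\mapsto\theta x$, where $\theta=cn^{-1/d}$ is small enough that both are supported in $[0,1]^d$. The measure $\nu$ does not depend on $\sigma$. By \cref{lem:network}, $\OT_p(\mu,\nu)$ is at most $\theta^p\mathsf b/\mathsf m$ under $\Pi_0$, and at least $\theta^p(\mathsf b+n)/\mathsf m$ under $\Pi_1$. The gap is at least $cn^{-p/d}$, and the reduction applies by \cref{thm:hidden}(3).

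\medskip\noindent\emph{The case $p\geq2$, with translation.}
Here $d\geq5$. Let $h(z)=\|z\|^p$, $z_0=e_1/2$ and $x_0=(\frac14,\frac12,\dots,\frac12)$. The Hessian of $h$ at $z_0$ is positive definite. So there is an invertible matrix $S$ such that, for small $z$,
\[
h(z_0+Sz)=h(z_0)+\nabla h(z_0)\cdot Sz+B(z),\qquad\big|B(z)-\|z\|^2\big|\leq C\|z\|^3.
\]
Take the network of \cref{thm:hidden} for the exponent $2$, and let $\theta=cn^{-1/d}$ with $c$ small. Let $\mu$ be the image of $(\mu_0-\sigma)/\mathsf m$ under $x\mapsto x_0+z_0+\theta Sx$, and $\nu$ the image of $\nu_0/\mathsf m$ under $y\mapsto x_0+\theta Sy$. Their supports lie within distance $1/8$ of $x_0+z_0$ and $x_0$ respectively. Affine terms in the cost do not depend on the coupling, so
\begin{equation}\label{eq:translate}
\OT_p(\mu,\nu)=h(z_0)+\nabla h(z_0)\cdot\Big(\int x\,d\mu-\int y\,d\nu-z_0\Big)+\theta^2F(\sigma).
\end{equation}
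Here $F(\sigma)$ is the transport cost between $(\mu_0-\sigma)/\mathsf m$ and $\nu_0/\mathsf m$ for the cost function $\tilde h(x-y)$, where $\tilde h(z)=\theta^{-2}B(\theta z)$. For all differences $z$ between points of the network's cube,
\[
\big|\tilde h(z)-\|z\|^2\big|\leq C\theta\|z\|^3\leq\|z\|^2/2 .
\]

Under $\Pi_0$, the coupling in the proof of \cref{lem:network} moves mass by at most $n^{o(1)}$. Hence $F(\sigma)\leq\mathsf b/\mathsf m+o(1)$.

Under $\Pi_1$, the functions $u$ and $f$ from that proof satisfy $f(m_e)-u(z)\leq\min\{\|z-m_e\|^2,r^2\}$ for some $r=n^{o(1)}$, by \cref{thm:hidden}(4). If $\|z-m_e\|^2\geq2r^2$, then $\tilde h(z-m_e)\geq r^2$. Otherwise $\tilde h(z-m_e)\geq\|z-m_e\|^2-o(1)$. In both cases $f(m_e)-u(z)\leq\tilde h(z-m_e)+o(1)$, uniformly. Hence $F(\sigma)\geq(\mathsf b+n)/\mathsf m-o(1)$.

Every estimator of $\theta^2F(\sigma)$ therefore has maximal risk at least $cn^{-2/d}$. The other terms in \eqref{eq:translate} can be estimated from the sample mean with error $O(n^{-1/2})$, which is $o(n^{-2/d})$ because $d\geq5$. The lower bound follows. \qed

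\subsection{Proof of \texorpdfstring{\cref{thm:local}}{Theorem 3}}\label{sec:prooflocal}

The notation in this subsection is independent of that in \cref{sec:proofhidden}. We begin with the bias correction.

\begin{lemma}\label{lem:debias}
Let $H:\R^k\to\R$ be Lipschitz and let $\tau>0$. There are a bounded function $g$ and a constant $C_{H,\tau}$ with the following property. If $X$ has independent Poisson coordinates with mean vector $\lambda$, then
\[
\big|\E[H(X)+g(X)]-H(\lambda)\big|\leq\tau(1+\|\lambda\|_1),\qquad\operatorname{Var}[H(X)+g(X)]\leq C_{H,\tau}(1+\|\lambda\|_1).
\]
\end{lemma}

\begin{proof}
The function $b(\lambda)=H(\lambda)-\E H(X)$ is continuous. It is $O(\|\lambda\|_1^{1/2})$, since $\E\|X-\lambda\|^2=\|\lambda\|_1$. So there is a compactly supported continuous $b_0$ with $|b-b_0|\leq\frac\tau2(1+\|\lambda\|_1)$.

The functions $\lambda\mapsto\mathbb P(X=x)=\prod_ie^{-\lambda_i}\lambda_i^{x_i}/x_i!$ span a dense subspace of $C_0([0,\infty)^k)$. Indeed, if a finite signed measure annihilates them, then its Laplace transform vanishes at $\mathbf 1$ together with all its derivatives. The transform is analytic on $(0,\infty)^k$, so the measure is zero. Hence some finitely supported $g$ satisfies $|\E g(X)-b_0(\lambda)|\leq\tau/2$ for all $\lambda$. The variance bound holds because $H$ is Lipschitz and $g$ is bounded.
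\end{proof}

\begin{proof}[Proof of \cref{thm:local}]
Fix $\delta\in(0,1/4)$. For $n\geq n_0(\delta,d)$ we construct an estimator with risk at most $C\delta\,\W_1+C\delta^{1/d}n^{-1/d}$, where $C$ depends only on $d$. Letting $\delta$ tend to zero slowly with $n$ then proves the theorem.

\medskip\noindent\emph{Scales.}
Let $\Xi$ be a finite $\delta^2/(4\sqrt d)$-net of the unit ball, contained in that ball. Let $T=T(\delta,d)$ be a large integer, and put $\tau=\delta/(12T|\Xi|)$.

For a cube $B$ with integer corners and side $\ell$, let $\chi_B(x)=\min\{1,\operatorname{dist}(x,B^c)/(\delta\ell)\}$. For $\xi\in\Xi$ and a signed measure $\rho$ on the centers of the unit cells, define
\[
H_{B,\xi}(\rho)=\max\big\{\ip{\chi_B\psi}{\rho}:\ |\psi|\leq\delta^2\ell\text{ on $B$, and }x\mapsto\xi\cdot x+\psi(x)\text{ is $1$-Lipschitz on }B\big\}.
\]
Applied to a difference of two measures, this is a Lipschitz and positively homogeneous function of their $2\ell^d$ masses in $B$. The function depends only on $\ell$ and $\xi$. Let $g_{\ell,\xi}$ be its correction from \cref{lem:debias}, and let $C_\ell$ be the largest of the corresponding variance constants over $\xi\in\Xi$.

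Starting from $s_1=1$, choose successively for $t=1,\dots,T$:
\begin{itemize}[leftmargin=*]
\item an integer $\ell_t\geq4\sqrt d\,s_t/\delta^2$;
\item a multiple $L_t$ of $\ell_t$ with $(L_t/\ell_t)^d\geq C_{\ell_t}/\tau^2$;
\item the number $s_{t+1}=4dL_t/\delta^2$.
\end{itemize}
These choices depend only on $\delta$ and $d$. For large $n$ there is a common multiple $S$ of the $L_t$ with $n/\delta\leq S^d\leq2n/\delta$. For each $t$, partition $[0,S]^d$ into \emph{blocks} of side $\ell_t$, grouped into \emph{superblocks} of side $L_t$.

\medskip\noindent\emph{Normalization.}
Dilate $[0,1]^d$ by $S/(4\sqrt d)$, center it in $[0,S]^d$, and move each point to the center of its unit cell. The last operation changes the distance by at most $\sqrt d$. We keep the names $\mu,\nu$ for the resulting measures, and put $\rho=\mu-\nu$ and $W=\W_1(\mu,\nu)$. It suffices to estimate $W$ with risk at most $C(1+\delta W)$.

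Both measures are supported within distance $S/4$ of the center. An optimal potential can be taken to vanish at the center, and then truncated at plus or minus the distance to the complement of $[0,S]^d$. So $W=\ip f\rho$ for some $1$-Lipschitz $f$ that vanishes outside $[0,S]^d$.

Let $n'=n/2$, and use an independent $\mathrm{Poisson}(n')$ number of observations from each measure. If either number exceeds $n$, output zero. For large $n$ this adds at most $\delta W$ to the risk. We may thus work with independent Poisson counts. Let $X_B$ be the vector of counts in a block $B$, and let $\hat\rho$ be the difference of the two counting measures divided by $n'$.

\medskip\noindent\emph{Templates.}
A template $\vartheta$ consists of the following data:
\begin{itemize}[leftmargin=*]
\item an index $t\leq T$, and a $1$-Lipschitz function $f$ vanishing outside $[0,S]^d$;
\item slopes $\xi_B\in\Xi$ for the blocks of side $\ell=\ell_t$, constant within each superblock;
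\item a set of \emph{good} blocks, containing all but at most a fraction $\delta$ of the blocks;
\item for each good $B$, an affine function $a_B$ with gradient $\xi_B$ and $|f-a_B|\leq\delta^2\ell$ on $B$.
\end{itemize}
Put
\[
f_\vartheta=f-\sum_{B\text{ good}}\chi_B(f-a_B),\qquad V_\vartheta(\rho)=\ip{f_\vartheta}\rho+\sum_{B\text{ good}}H_{B,\xi_B}(\rho).
\]
We claim that
\begin{equation}\label{eq:sandwich}
W\leq\sup_\vartheta V_\vartheta(\rho)\leq(1+2\delta)W.
\end{equation}

For the upper bound, let $\psi_B$ attain $H_{B,\xi_B}(\rho)$. Then $V_\vartheta(\rho)=\ip F\rho$, where $F=(1-\chi_B)f+\chi_B(a_B+\psi_B)$ on each good block and $F=f$ elsewhere. This function is continuous, and $\|\nabla F\|\leq1+2\delta^2\ell/(\delta\ell)=1+2\delta$ almost everywhere on each block. So $F$ is $(1+2\delta)$-Lipschitz. Taking $\psi_B=0$ shows the same for $f_\vartheta$.

For the lower bound it suffices to extend an optimal $f$ to a template, since the choice $\psi_B=f-a_B$ then gives $V_\vartheta(\rho)\geq\ip f\rho$. Let $f_t$ be the convolution of $f$ with $N(0,s_t^2I)$. The Fourier multipliers $e^{-s_t^2\|\omega\|^2/2}$ lie in $[0,1]$ and decrease in $t$. By Plancherel's identity,
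\[
\sum_{t\leq T}\|\nabla(f_t-f_{t+1})\|_{L^2}^2\leq\|\nabla f\|_{L^2}^2\leq S^d.
\]
Choose $t$ whose summand is at most $S^d/T$, and put $\varphi=f_t-f_{t+1}$. Call a block good if the mean of $\|\nabla\varphi\|^2$ on it is at most $1/(\delta T)$. By Markov's inequality, at most a fraction $\delta$ of the blocks are not good. On a good block we bound the three terms of $f=\varphi+(f-f_t)+f_{t+1}$ in turn.

First, $\varphi$ is $2$-Lipschitz. If it deviates from its mean on the block by $r\ell$ at some point, its mean squared deviation is at least $cr^{d+2}\ell^2$. Poincar\'e's inequality gives $r^{d+2}\leq C/(\delta T)$, so $r\leq\delta^2/4$ for $T$ large. Second, $|f-f_t|\leq\sqrt d\,s_t\leq\delta^2\ell/4$. Third, the Hessian of $f_{t+1}$ has operator norm at most $1/s_{t+1}$. So on each superblock $\nabla f_{t+1}$ stays within $\delta^2/(2\sqrt d)$ of a single $\xi\in\Xi$, and $f_{t+1}(x)-\xi\cdot x$ oscillates by at most $\delta^2\ell/2$ on each of its blocks. The three bounds produce the functions $a_B$ and prove \eqref{eq:sandwich}.

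\medskip\noindent\emph{The estimator.}
Define $\hat W=\sup_\vartheta\hat V_\vartheta$, where
\[
\hat V_\vartheta=V_\vartheta(\hat\rho)+\frac1{n'}\sum_{\text{all }B}g_{\ell,\xi_B}(X_B).
\]
By \eqref{eq:sandwich}, it remains to show that $\E\sup_\vartheta|\hat V_\vartheta-V_\vartheta(\rho)|\leq C$. Put $r_B(\xi)=H_{B,\xi}(\hat\rho)+g_{\ell,\xi}(X_B)/n'-H_{B,\xi}(\rho)$. Then
\begin{equation}\label{eq:errors}
\hat V_\vartheta-V_\vartheta(\rho)=\ip{f_\vartheta}{\hat\rho-\rho}-\sum_{B\text{ not good}}\big[H_{B,\xi_B}(\hat\rho)-H_{B,\xi_B}(\rho)\big]+\sum_{\text{all }B}r_B(\xi_B).
\end{equation}

We start with the last term. Fix $t$, a superblock and $\xi$. Let $Z$ be the sum of $1+\|\E X_B\|_1$ over the blocks of this superblock, so that $Z\geq(L_t/\ell_t)^d$. By \cref{lem:debias} and independence of the blocks,
\[
n'\,\E\Big|\sum_Br_B(\xi)\Big|\leq\tau Z+\sqrt{C_{\ell_t}Z}\leq2\tau Z .
\]
The sum of $Z$ over the superblocks is at most $S^d+n\leq3n/\delta$. The slopes of a template are constant on superblocks, so we may sum over $t$, over $\xi$ and over superblocks. The expected supremum of the last term in absolute value is therefore at most $12T|\Xi|\tau/\delta=1$.

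For the first two terms we use a negative Sobolev norm, a standard device in matching problems \citep[see, e.g.,][]{ambrosio}. Let $k_1$ be a smooth, even probability density supported in the unit ball. Let $k_r(x)=r^{-d}k_1(x/r)$, and take $r=1/\delta\leq\delta\ell$. Let $\mathcal F$ be the class of $3$-Lipschitz functions $\varphi$ that vanish outside $[0,S]^d$ and satisfy $\varphi=k_r*\varphi$ outside a set of volume at most $C_1\delta S^d$. Here $C_1$ is a large constant depending only on $d$.

The function $f_\vartheta$ belongs to $\mathcal F$, because it is affine on $\{\chi_B=1\}$ for each good $B$. So does every function $\sum_{B\text{ not good}}\chi_B\psi_B$ with $\psi_B$ feasible for $H_{B,\xi_B}$, because it is supported on at most a fraction $\delta$ of the blocks. Hence each of the first two terms of \eqref{eq:errors} is at most $\sup_{\varphi\in\mathcal F}|\ip\varphi{\hat\rho-\rho}|$ in absolute value.

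Let $\|\cdot\|_{-1}$ be the Hilbert norm dual to $\|\nabla\cdot\|_{L^2(\R^d)}$. Since $d\geq3$, we have $\|k_s\|_{-1}^2=Cs^{2-d}<\infty$ for all $s>0$. Independence of the counts then gives $\E\|k_s*(\hat\rho-\rho)\|_{-1}^2\leq Cs^{2-d}/n$. For $\varphi\in\mathcal F$, write
\[
\varphi=(\varphi-k_1*\varphi)+k_1*(\varphi-k_r*\varphi)+k_r*(k_1*\varphi).
\]
We have $|\varphi-k_1*\varphi|\leq3$, $\|\nabla(\varphi-k_r*\varphi)\|_{L^2}^2\leq C\delta S^d$ and $\|\nabla(k_1*\varphi)\|_{L^2}^2\leq CS^d$. Also $\E\|\hat\rho-\rho\|_1\leq4$. Therefore
\[
\E\sup_{\varphi\in\mathcal F}|\ip\varphi{\hat\rho-\rho}|\leq12+C\sqrt{\delta S^d/n}+C\sqrt{\delta^{d-2}S^d/n}\leq C,
\]
because $S^d\leq2n/\delta$ and $d\geq3$. This completes the proof.
\end{proof}

\end{document}
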